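# Exponentially Tight Lower-bounds for Stable Planar Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the PlanarCC lower-bound of Yarkony, Ihler and Fowlkes must be tight when the optimal segmentation is stable, meaning that it survives every rescaling of the individual edge weights by factors between $1$ and $\gamma$. No constant $\gamma$ guarantees exact tightness: on $n$ vertices, the stability required is $\Theta(\log n)$. However, the worst relative gap on $\gamma$-stable planar instances is $2^{-\Theta(\gamma)}$, independently of the size of the graph. Exponential decay holds in every class of graphs that excludes a minor, and fails for general graphs.

## 1 Introduction

We consider image segmentation by correlation clustering, in which adjacent superpixels are joined by attractive or repulsive edges and a partition pays for the edges it cuts. The problem is NP-hard even on planar graphs. Yarkony, Ihler and Fowlkes [1] introduced a lower-bound, PlanarCC, that uses optimal 2-colorings as cutting planes. They report that it equalled the optimum on all but one of their test instances.

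Worst-case analysis predicts nothing of the kind. Let $D$ be the total weight of the edges whose preference the optimal partition violates. The flow-multicut theorem of Garg, Kumar and Sebő [2] shows that the bound is within $D/2$ of the optimum, and the gap can approach $D/3$ [2,3]. Klein, Mathieu and Zhou [4] give an approximation scheme for $D$, but it does not control this gap.

A natural explanation is that good contour cues make the best segmentation stand out. Bilu and Linial [5] formalized this as stability under multiplicative perturbations. Makarychev, Makarychev and Vijayaraghavan [6] showed how to deduce from stability that a relaxation is integral. A small constant amount suffices for multiway cut [6,7], ferromagnetic Potts models [8] and planar independent set [9]. The closest work on inexact relaxations is that of Angelidakis et al. [9], who show for several maximization problems that the gap decays inverse-linearly with stability. For graph partitioning, Nowozin and Jegelka [10] study how to measure the stability of a given LP solution. We know of no earlier bound on the PlanarCC gap in terms of stability.

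In this paper, we determine that dependence up to constant factors in $\gamma$. On a $\gamma$-stable planar instance the gap is at most $\exp(-(\gamma-1)/12)\,D$, and it can exceed $4^{-\gamma-1}D$. The gap vanishes once $\gamma$ is logarithmic in the number of leaks in a segment's contour. In contrast with the problems above, this logarithm is necessary. Both phenomena have one cause: a fractional solution can spend the same cut on repairs at many scales, although stability limits its profit at each scale.

## 2 Stable Correlation Clustering

Let $G=(V,E)$ be a simple planar graph with nonzero weights $\theta_e$. We identify a partition of $V$ with the indicator vector $X$ of the edges it cuts. Its *segments* are the connected components of the uncut edges. Writing $\mathcal C$ for the set of partitions, the optimal energy is $CC^\star=\min_{X\in\mathcal C}\theta\cdot X$. The PlanarCC bound is

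$$LB=\max\Big\{\sum_e(\theta_e-\lambda_e)\ :\ \theta_e\le\lambda_e\le\max(0,\theta_e),\ \ \lambda\cdot Z\ge0\text{ for every cut }Z\Big\}.$$

Duality and the description of the planar cut cone give the equivalent form [1,11]

$$LB=\min_{z\in\mathcal M}\theta\cdot z,\qquad \mathcal M=\Big\{z\in[0,1]^E: z_e\le\sum_{f\in C\setminus e}z_f\ \text{ for all cycles } C \text{ and } e\in C\Big\}.\tag{1}$$

Fix a partition $X$. Its cut edges are *boundary* edges and the rest are *interior* edges. A *leak* is a boundary edge of positive weight. The set $\mathcal V$ of *violated* edges consists of the leaks and the negative interior edges. For an edge set $T$, put $|\theta|(T)=\sum_{e\in T}|\theta_e|$. Let $W$ be the total weight of the leaks and let $D=|\theta|(\mathcal V)\ge W$.

For $z\in[0,1]^E$, write $u_e=|z_e-X_e|$ and

$$\mathrm{gain}(z)=\sum_{e\in\mathcal V}|\theta_e|u_e,\qquad \mathrm{loss}(z)=\sum_{e\notin\mathcal V}|\theta_e|u_e .$$

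Then $\theta\cdot X-\theta\cdot z=\mathrm{gain}(z)-\mathrm{loss}(z)$. The subscripts $\mathrm{in}$ and $\mathrm{bd}$ restrict these sums to interior and boundary edges.

For $\gamma\ge1$, we call $X$ *$\gamma$-stable* if it is the unique optimum whenever each weight is multiplied by a factor in $[1,\gamma]$. Equivalently, $\gamma\,\mathrm{gain}(Y)<\mathrm{loss}(Y)$ for every partition $Y\ne X$. To cover unstable partitions as well, define the *defect*

$$\Delta=\max_{Y\in\mathcal C}\ \big\{\mathrm{gain}(Y)-\mathrm{loss}(Y)/\gamma\big\}\ \ge 0 .$$

It is zero when $X$ is $\gamma$-stable.

We use three published results.

* **Cut polytope** [12]. In a planar graph, $x\in[0,1]^E$ is a convex combination of cuts if and only if $x(F)-x(C\setminus F)\le|F|-1$ for every cycle $C$ and every $F\subseteq C$ of odd size.
* **Plane multicuts** [2, Theorem 1, with weak duality]. Suppose supply edges with capacities $c_e\ge0$ and demand edges together form a planar graph. Suppose nonnegative lengths $x_e$ on the supply edges put the ends of each demand at distance at least $1$. Then some set of supply edges of capacity at most $2\sum_e c_ex_e$ separates the ends of every demand. Such a set can be found in polynomial time, without knowing $x$.
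* **Colorings.** A planar graph has a proper 4-coloring, computable in polynomial time [13]. It also has an *acyclic* 5-coloring, that is, a proper one in which any two colors induce a forest [14].

## 3 Segments and Boundaries

Throughout, $z$ denotes a point of $\mathcal M$. Inside the segments, a fractional solution can do little that a 2-coloring cannot. The following is a local form of the $3/2$ inequality of [1].

**Proposition 1.** $\mathrm{gain}_{\rm in}(z)\le \mathrm{loss}_{\rm in}(z)/\gamma+\frac32\Delta$.

*Proof.* Let $G_0$ be the graph of interior edges. The restriction of $\frac23z$ to $G_0$ satisfies the cut polytope inequalities. For $|F|=1$ these are the constraints of $\mathcal M$, and for $|F|\ge3$ we have $\frac23|F|\le|F|-1$. It is therefore a convex combination of cuts $Z$ of $G_0$. Each $X+Z$ is a partition, so $\mathrm{gain}(X+Z)-\mathrm{loss}(X+Z)/\gamma\le\Delta$. Averaging over $Z$ gives the claim. ∎

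It remains to understand the leaks. For a segment $A$, let $d_A$ be the shortest-path distance in $G[A]$ with lengths $z$. Two edges on a common boundary can be opened by very different amounts only if they are far apart.

**Proposition 2.** Let $e=ab$ and $f=a'b'$ join the same two segments, with $a,a'\in A$ and $b,b'\in B$. Then $u_e-u_f\le d_A(a,a')+d_B(b,b')$.

*Proof.* If $e\neq f$, the two edges and the two shortest paths form a cycle. Hence $z_f\le z_e+d_A(a,a')+d_B(b,b')$. On boundary edges, $z=1-u$. ∎

## 4 Bounding the Gap One Scale at a Time

Let $w(t)$ be the total weight of the leaks with $u_e\ge t$, so that $\mathrm{gain}_{\rm bd}(z)=\int_0^1w(t)\,dt$. To bound $w(t)$, we magnify $u$ by a factor of order $1/t$ and round the result.

Some care is needed, because the rounding loses a factor of two. A leak must be given length below $\frac12$ for this to yield anything, and then paths through two leaks are too short. We exclude such paths by working with bipartite sets of boundaries.

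**Proposition 3.** For $0<t\le1$,
$$w(t)\le\frac{12\,\mathrm{loss}(z)}{\gamma t}+9\Delta .$$

*Proof.* The adjacency graph of the segments is planar, so we can color it properly with the four elements of $\mathbb Z_2^2$. The *class* of a boundary edge is the sum of the colors of its two segments, one of three nonzero values. Fix a class $i$. Its edges join color $c$ only to color $c+i$, so they form a bipartite graph on the segments. Let $F$ be the set of leaks of class $i$ with $u_e\ge t$.

We build a multicut instance, handling negative edges by subdivision as in [15]. Subdivide each negative edge $f=ab$ of class $i$ by a new vertex $s_f$, and make $s_fb$ a demand. The supply edges are as follows.

| Supply edge | Capacity | Length |
|---|---|---|
| $e\in F$ | $\theta_e$ | $1/3$ |
| positive interior edge $e$ | $\theta_e/\gamma$ | $2u_e/(3t)$ |
| $as_f$ | $-\theta_f/\gamma$ | $2u_f/(3t)$ |

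All other edges are discarded. The instance is planar.

Consider a supply path from $s_f$ to $b$. It begins with $s_fa$ and meets no other new vertex, since those are leaves. By bipartiteness it uses an odd number of edges of $F$. If it uses three or more, its length is at least $1$. Otherwise it uses exactly one, say $e$, which joins the same segments as $f$. By Proposition 2, the interior edges of the path have total $u$-value at least $u_e-u_f\ge t-u_f$. Its length is then at least
$$\frac13+\frac{2}{3t}\big(u_f+(t-u_f)\big)=1 .$$
The plane multicut theorem thus gives a multicut $Q$ with
$$c(Q)\le\frac23\,|\theta|(F)+\frac{4\,\mathrm{loss}(z)}{3\gamma t}.$$

Let $Y$ be the partition of $V$ given by the components of the supply graph minus $Q$. A positive interior edge cut by $Y$ lies in $Q$. Each component uses only the colors in some pair $\{c,c+i\}$. So a negative boundary edge $f=ab$ left uncut by $Y$ has class $i$, and $as_f\in Q$ because its demand is separated. Finally, $Y$ leaves every edge of $F\setminus Q$ uncut. Therefore
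$$\Delta\ \ge\ \mathrm{gain}(Y)-\frac{\mathrm{loss}(Y)}{\gamma}\ \ge\ |\theta|(F)-c(Q)\ \ge\ \frac13|\theta|(F)-\frac{4\,\mathrm{loss}(z)}{3\gamma t}.$$
Rearranging and summing over the three classes completes the proof. ∎

This estimate has the form of the weak-type inequality for the Hardy–Littlewood maximal function, and we integrate it in the classical way.

**Theorem 1.** For every planar instance, every partition $X$ and every $\gamma\ge1$,
$$\theta\cdot X-LB\ \le\ \exp\Big(-\frac{\gamma-1}{12}\Big)\,W+\frac{21}{2}\,\Delta .$$

*Proof.* Let $0<\tau\le1$. Use $w(t)\le W$ for $t<\tau$ and Proposition 3 for $t\ge\tau$. Adding Proposition 1 gives
$$\mathrm{gain}(z)\le\tau W+\frac{1+12\ln(1/\tau)}{\gamma}\,\mathrm{loss}(z)+\frac{21}{2}\Delta.\tag{2}$$
For $\tau=\exp(-(\gamma-1)/12)$, the coefficient of $\mathrm{loss}(z)$ is $1$. Now take $z$ optimal in (1). ∎

**Corollary 1.** If $X$ is $\gamma$-stable, then $CC^\star-LB\le\exp(-(\gamma-1)/12)\,W$. If also $\gamma\ge2$, every optimal solution $z$ of (1) satisfies
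$$\sum_e|\theta_e|\,|z_e-X_e|\le4\exp\Big(-\frac{\gamma-2}{24}\Big)W .$$

*Proof.* The first claim is Theorem 1 with $\Delta=0$. For the second, take $\tau=\exp(-(\gamma-2)/24)$ in (2), which makes the coefficient $\frac12$. Optimality gives $\mathrm{loss}(z)\le\mathrm{gain}(z)$, so both are at most $2\tau W$. ∎

Thresholding $z$ at $\frac12$ therefore mislabels only edges of exponentially small total weight relative to $W$. Negative edges inside segments, such as those produced by texture, do not enter these estimates at all.

## 5 Exact Recovery using Linear Programming

To remove the gap entirely we must treat all scales together. We do so by splitting segments into pieces and then merging pieces across boundaries.

Suppose each segment is split into connected pieces, and let $S$ be the set of interior edges between different pieces. Declare some pairs of adjacent pieces, lying in different segments, to be *open*. Let $O$ be the set of edges joining open pairs.

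**Proposition 4.** If $\Delta=0$ and the adjacency graph of the pieces has an acyclic coloring with $k$ colors, then
$$\gamma\,|\theta|\big((S\cup O)\cap\mathcal V\big)\ \le\ k\,|\theta|(S\setminus\mathcal V)+|\theta|(O\setminus\mathcal V).$$

*Proof.* Take the colors in $\mathbb Z_k$. For $j\in\mathbb Z_k$, form $Y_j$ by merging the open pairs whose colors sum to $j$. Each merged group uses at most two colors, so it is a subtree of an induced forest and contains no further adjacencies. Thus $Y_j$ differs from $X$ exactly on $S$ and on the edges joining the merged pairs. Each edge of $O$ occurs for exactly one $j$. Sum the inequalities $\gamma\,\mathrm{gain}(Y_j)\le\mathrm{loss}(Y_j)$. ∎

The graph of pieces is a minor of $G$, so we may take $k=5$. We choose the pieces by the random ball carving of Călinescu, Karloff and Rabani [16], summed over radii as in Fakcharoenphol, Rao and Talwar [17]. Write $H_p=1+\frac12+\dots+\frac1p$.

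**Theorem 2.** Suppose no segment of $X$ is incident to more than $p\ge1$ leaks. If $X$ is $\gamma$-stable for some $\gamma>20H_p+2$, then $X$ is the unique optimal solution of (1). In particular, $LB=CC^\star$.

*Proof.* Put $H=H_p$ and fix $z\in\mathcal M$. Call the endpoints of leaks *terminals*, and order the terminals of each segment uniformly at random. Given $r>0$, label each vertex of a segment $A$ with the first terminal of $A$ within $d_A$-distance $r$. If there is none, give it a blank label. The pieces are the connected components of equally labeled vertices within each segment. A pair of adjacent pieces in different segments is open if every edge between them has $u_f>r/(5H)$.

We measure the set of radii $r\in(0,\infty)$ for which each edge belongs to $S$ or $O$.

*(a) An interior edge $e=vv'$ lies in $S$ for expected measure at most $Hu_e$.* For a terminal $s$ of its segment, let $m_s\le M_s$ be the distances from $s$ to the two ends. Then $M_s-m_s\le z_e=u_e$. The ends receive different labels only if the first terminal $s$ with $m_s\le r$ has $r<M_s$. List the terminals by increasing $m_s$. For the $j$th in this list to play that role, we need $r\in[m_s,M_s)$, and it must precede the previous $j-1$ in the random order. The latter has probability $1/j$. Sum over $j\le p$.

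*(b) A boundary edge $f$ lies in $O$ for measure at most $5Hu_f$.* This is immediate from the definition of an open pair.

*(c) A leak $e$ lies in $O$ for measure at least $u_e/(4+\frac1{5H})$.* Its ends are terminals, so neither is blank. Their pieces thus have diameter at most $2r$ in the distances of their segments. By Proposition 2, every edge $f$ between those pieces has $u_f\ge u_e-4r$. The pair is therefore open whenever $u_e-4r>r/(5H)$.

Integrate Proposition 4 over $r$, with $k=5$, and take expectations. Keeping only the leaks on the left gives
$$\frac{\gamma\,\mathrm{gain}_{\rm bd}(z)}{4+\frac1{5H}}\le5H\,\mathrm{loss}_{\rm in}(z)+5H\,\mathrm{loss}_{\rm bd}(z).$$
Together with Proposition 1, this yields $\gamma\,\mathrm{gain}(z)\le(20H+2)\,\mathrm{loss}(z)$. If $\mathrm{loss}(z)>0$, then $\theta\cdot z>\theta\cdot X$. If $\mathrm{loss}(z)=0$, then $\mathrm{gain}(z)=0$ as well, and $z=X$. ∎

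Since $p\le3n$, one linear program solves every planar instance whose stability exceeds $20\ln n+O(1)$.

## 6 Decoding certified upper-bounds

The proof of Theorem 1 compares $X$ with only a few partitions, all of which can be computed. This gives a decoder for arbitrary planar instances, following the local search scheme for certified algorithms of Makarychev and Makarychev [18].

**Corollary 2.** Let $\theta$ and $\gamma\geq 1$ be integral. In time polynomial in the input size and $|\theta|(E)$, we can find a partition $X$ with the following property. If $\theta'$ is obtained by multiplying the weights that $X$ does not violate by $\gamma$, then
$$\theta'\cdot X-LB(\theta')\le\exp(-(\gamma-1)/12)\,W .$$
For $\gamma>1+12\ln|\theta|(E)$, this certifies that $X$ is optimal for $\theta'$.

*Proof.* Start from $X=0$. In each round, form $\theta'$ and compute an optimal $z$ for it. Generate the following candidates:

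* the refinement $X+Z$, where $Z$ is a cut of $G_0$ of minimum $\theta$-weight, found by perfect matching as in [1];
* the partition $Y$ from the proof of Proposition 3, applied to $\theta'$, for each of the at most $|E|$ nonempty sets $F$ that arise.

If some candidate has lower $\theta$-energy than $X$, move to it and repeat. The energy is integral, so there are at most $|\theta|(E)$ moves.

For the weights $\theta'$, the quantity $\mathrm{gain}(Y)-\mathrm{loss}(Y)/\gamma$ equals $\theta\cdot X-\theta\cdot Y$. At termination it is nonpositive for every partition used in Propositions 1 and 3. Their proofs, and that of Theorem 1, therefore hold with $0$ in place of $\Delta$. For the stated $\gamma$ the gap is below $1$, and integrality gives optimality. ∎

## 7 Worst-case Instances

We now show that neither the exponential nor the logarithm can be improved beyond a constant factor in $\gamma$. The construction has one family of leaks at each dyadic scale.

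Fix $K\ge1$ and $\gamma\ge1$, and let $N=2^K$. Take a path $v_0v_1\cdots v_N$ whose edges have weight $\gamma$. Consider the $N-1$ dyadic intervals $J=[a,b]\subseteq[0,N]$ of length $|J|\ge2$. For each of them add a *hub* $h_J$ with three edges:

* an edge of weight $1$ to the midpoint $v_{(a+b)/2}$;
* edges of weight $-\gamma$ to $v_a$ and to $v_b$.

The graph is planar. The edges of $h_J$ create one face over each half of $J$, and the hubs of the halves are drawn inside those faces.

Let $X$ have the path as one segment and each hub as a singleton. Then $n=2N$ and $p=W=D=N-1$. Note that $X$ is even 2-colorable.

**Theorem 3.** The partition $X$ is $\gamma$-stable, and $CC^\star-LB\ge K-2\gamma$.

*Proof.* Let $Y\ne X$ cut $k$ path edges and leave $q$ negative edges uncut. Then $\mathrm{loss}(Y)=\gamma(k+q)$, and $\mathrm{gain}(Y)$ is the number of hubs joined to their midpoints.

If $k=0$, some hub joins the path. Each hub that does so leaves two negative edges uncut, and hence $\mathrm{gain}(Y)=q/2<q$.

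Suppose $k\ge1$. If $h_J$ is joined to its midpoint, then either one of its negative edges is uncut, or both halves of $J$ contain a cut path edge. Intervals of the second kind are branching nodes in the subtree of the dyadic tree spanned by $k$ leaves. There are $k-1$ such nodes, so $\mathrm{gain}(Y)\le q+k-1$.

In both cases $\gamma\,\mathrm{gain}(Y)<\mathrm{loss}(Y)$, which proves stability.

Now set $z_e=2/N$ on the path, $z_e=1$ on the negative edges, and $z_e=1-|J|/N$ on the leak at $h_J$. A cycle through a hub uses at least one negative edge there. Every cycle passes through a hub, and a cycle containing two edges of length $1$ satisfies all its inequalities. Each remaining cycle consists of one negative edge at some $h_J$, the leak at $h_J$, and half of $J$. The last two have total length
$$1-\frac{|J|}{N}+\frac{|J|}{2}\cdot\frac2N=1,$$
so its inequalities hold too. Thus $z\in\mathcal M$.

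We have $\mathrm{loss}(z)=2\gamma$. Each of the $K$ dyadic scales contributes exactly $1$ to $\mathrm{gain}(z)=\sum_J|J|/N$, so $\theta\cdot X-\theta\cdot z=K-2\gamma$. ∎

**Corollary 3.** The worst value of $(CC^\star-LB)/D$ over $\gamma$-stable planar instances with $D>0$ lies between $4^{-\gamma-1}$ and $\exp(-(\gamma-1)/12)$. For $p=2^K-1$ with $K\geq 3$, the stability needed to guarantee $LB=CC^\star$ lies between $\frac12\log_2(p+1)$ and $20H_p+2$.

*Proof.* Taking $K=\lfloor2\gamma\rfloor+2$ gives a gap above $1$ with $D<4^{\gamma+1}$. For fixed $K$, the gap is positive whenever $\gamma<K/2$. The upper estimates are Corollary 1 and Theorem 2. ∎

Without a restriction on the graph, the gap of (1) does not decay at all, as the standard vertex cover example shows. Join $t_0,\dots,t_m$ pairwise with weight $-(\gamma m+1)$. Join a further vertex $v$ to $t_0$ with weight $\gamma+1$, and to each other $t_i$ with weight $1$.

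The partition that merges only $v$ and $t_0$ has $D=m$. It is $\gamma$-stable: any other partition either loses a negative edge, or loses $vt_0$ and gains at most $1$. Setting $z=\frac12$ on the edges at $v$ and $z=1$ elsewhere gives a gap of at least $(m-\gamma-1)/2$, so the relative gap approaches $\frac12$ as $m$ grows. Appendix A shows that excluding any fixed minor restores exponential decay.

## 8 Conclusion

On stable planar instances, the PlanarCC bound and its fractional solution approach the optimum exponentially fast in the stability, at a rate independent of the size of the image. Exact tightness requires stability logarithmic in the number of leaks on a contour.

Our constants are large, and we do not claim that benchmark images are stable enough for these estimates to apply numerically. The exact exponent remains to be found. We also leave open whether another polynomial-time method solves all planar instances of some constant stability exactly.

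## Appendix A: Exponential decay in graphs excluding a minor

For a graph that need not be planar, define $LB$ by (1). Propositions 2 and 4 do not use planarity. For each $h$, there are constants $\beta$ and $k$ such that every graph with no $K_h$ minor has two properties.

* For any nonnegative edge lengths and any $\rho>0$, it has a random partition in which any two vertices of a part are within distance $\rho$, and an edge of length $x$ is cut with probability at most $\beta x/\rho$ [19,20].
* It has an acyclic coloring with $k$ colors [21].

**Claim.** Let $C=\max(4k\beta,2)$. If $G$ has no $K_h$ minor and $X$ is $\gamma$-stable, then $CC^\star-LB\le\exp(-\gamma/C)\,D$.

*Proof.* Fix $z\in\mathcal M$ and $0<t\le1$. Partition each segment at random, using lengths $z$ and $\rho=t/4$. Take the connected components of the parts as pieces. Declare a pair of pieces in different segments open if some edge between them has $u_e\ge t$.

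Every leak with $u_e\ge t$ then lies in $O$. Every interior edge with $u_e\ge t$ lies in $S$, because the cycle inequalities make its length equal to the distance between its ends. By Proposition 2, every edge of $O$ has $u_f\ge t/2$. The graph of pieces has no $K_h$ minor, so Proposition 4 applies. Taking expectations gives
$$\gamma\,|\theta|\big(\{e\in\mathcal V:u_e\ge t\}\big)\le\frac{4k\beta}{t}\,\mathrm{loss}_{\rm in}(z)+\frac2t\,\mathrm{loss}_{\rm bd}(z)\le\frac Ct\,\mathrm{loss}(z).$$
Integrate this over $t\in[\tau,1]$ with $\tau=\exp(-\gamma/C)$, and use the trivial bound $D$ for $t<\tau$. We obtain $\mathrm{gain}(z)\le\tau D+\mathrm{loss}(z)$, as required. ∎
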